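# Regional extremes of max-convolution processes with random radius kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the sitewise tail properties of the random-radius max-convolution process of Krupskii and Huser carry over to its maxima and $L^p$ norms over regions, $1<p\le\infty$. For bounded stationary radius fields satisfying a Hölder moment condition, we show that the regional and sitewise tails have the same order if and only if a certain negative moment of the radius is finite. For a class of trans-Gaussian radius fields with power-law margins, we obtain exact regional tail asymptotics, the limiting extreme-value copula, and the tail order of any two disjoint regions.

In the planar model that Krupskii and Huser fit to data, there is a phase transition at $p=2$. Regional maxima have tail index $1/2$, although every site has tail index $1$, and their limiting copula involves none of the model parameters. Maxima over two disjoint regions are tail-independent, with the tail order of the latent Gaussian field, whether the underlying pairs of sites are tail-dependent or exactly independent.

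## 1 Introduction

Models for spatial extremes are fitted at monitoring sites, but they are often used to answer questions about regions, such as whether two catchments will both contain an exceedance on the same day. A model is chosen largely for its tail-dependence class at pairs of sites. It is therefore important to know whether this class survives a change of support.

Let $M_1,\dots,M_m$ be random variables, and let $z_i(u)$ be the $(1-u)$-quantile of $M_i$. Their stable tail-dependence function and upper tail order are

$$
\ell(w)=\lim_{u\downarrow0}\frac{\Pr\{M_i>z_i(w_iu)\text{ for some }i\}}{u},\qquad
\kappa_U=\lim_{u\downarrow0}\frac{\log\Pr\{M_i>z_i(u)\text{ for all }i\}}{\log u}.
$$

A pair is tail-dependent if $\lambda_U=2-\ell(1,1)>0$, and tail-independent if $\lambda_U=0$. It has intermediate tail dependence if $1<\kappa_U<2$ (Hua and Joe, 2011). A Gaussian pair with correlation $\rho$ has $\kappa_U=2/(1+\rho)$.

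The existing theory of aggregation suggests that little changes when sites are replaced by regions. For a continuous process in the functional domain of attraction of a max-stable process, homogeneous functionals keep the marginal tail index, and their joint limit is determined by the spectral process (Coles and Tawn, 1996; Ferreira et al., 2012; Engelke et al., 2019a). The tail index is also preserved by suprema of regularly varying Lévy-driven fields with suitable deterministic kernels (Rønn-Nielsen and Stehr, 2022). Functional regular variation is known to require more than its finite-dimensional counterpart (Hult and Lindskog, 2005), but that observation does not say what replaces these conclusions when it fails.

Krupskii and Huser (2023) introduced max-convolutions with random indicator kernels; see Opitz (2017) for additive convolutions with deterministic ones. Their main example is

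$$
Z(s)=\frac1{|A(s)|}\sup_{x\in A(s)}W(\mathrm dx),\qquad A(s)=\{x\in\mathbb R^d:\|x-s\|<R(s)\},\tag{1}
$$

where $W$ is Fréchet noise and $R$ is an independent random field with values in $(0,r]$. Their simulation studies and application take $d=2$, with $R$ having $U(0,r)$ margins and a Gaussian copula with correlation $\rho(h)=e^{-h/\theta}$. We call this the *planar uniform model*. Its margins are unit Fréchet. Two sites at distance $h<2r$ are tail-dependent, while two sites at distance $h\ge2r$ are exactly independent, however strongly their radii are correlated. To obtain intermediate tail dependence at long range, Krupskii and Huser form a max-mixture with a second process, following Wadsworth and Tawn (2012).

In this paper, we ask whether the correlation between distant radii leaves any trace in the extremes of (1). We find that it can determine the joint tail of regional aggregates. In the planar uniform model, for any finite union $K$ of convex bodies,

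$$
\Pr\Big\{\sup_KZ>z\Big\}\sim\frac{H\,|K|}{r\theta}\,\frac{\log z}{\sqrt z},\qquad z\to\infty,\tag{2}
$$

where $H$ is a constant of Pickands type. The maxima over two such regions at distance $h>0$ have $\lambda_U=0$ and $\kappa_U=2/\{1+\rho(h)\}$. Aggregation thus removes tail dependence at short range and creates intermediate tail dependence at long range. For regional $L^p$ norms, we recover the tail orders of the max-mixture model, although no second process is present.

The reason is that a small radius has no effect on the distribution at one site, but it fills a neighborhood with many nearly independent Fréchet variables. A negative power of the radius then acts as a hidden random scale. Competition between a heavy-tailed scale and a second factor is familiar from random scale constructions (Engelke et al., 2019b). Here the scale is invisible in the margins, and its tail index depends on how the process is aggregated. To our knowledge, this has not been studied before.

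Section 2.1 sets up the notation, and Section 2.2 treats general radius fields. Section 2.3 specializes to trans-Gaussian radii, and Section 2.4 covers max-mixtures and finite grids. Two Gaussian estimates are proved in the Appendix.

## 2 Aggregated max-convolution processes

### 2.1 Model definition

Let $\{(\xi_j,x_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $\xi^{-2}\mathrm d\xi\,\mathrm dx$. Let $R$ be an independent stationary field with continuous paths and values in $(0,r]$. Then (1) reads

$$
Z(s)=\max_j\xi_jf_{x_j}(s),\qquad f_x(s)=\frac{\mathbf 1\{x\in A(s)\}}{|A(s)|},\qquad |A(s)|=vR(s)^d,
$$

where $v$ is the volume of the unit ball. We assume throughout:

**(R)** For some $a\in(0,1]$, the $a$-Hölder seminorm of $\log R$ on every bounded set has finite moments of all orders.

A *region* is a finite union of compact convex sets with nonempty interiors. We fix $p\in(1,\infty]$ and study

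$$
M(K)=\|Z\|_{L^p(K)}.
$$

Since $Z$ is lower semicontinuous, $M(K)=\sup_KZ$ when $p=\infty$. Define

$$
\phi_K(x)=\|f_x\|_{L^p(K)},\quad \Theta(K)=\int\phi_K,\quad Y(s)=|A(s)|^{1/p-1},\quad \Lambda(D)=\int_DY,
$$

and $Y^*(K)=\sup_KY$. Note that $Y\ge c_0:=(vr^d)^{1/p-1}$.

For an integrable function $\phi\ge0$, which may depend on $R$, let $T_p[\phi]$ be the $\ell^p$ norm of the sequence $\{\xi_j\phi(x_j)\}$. Given $R$, the positive terms form a Poisson process with intensity $(\int\phi)\,\zeta^{-2}\mathrm d\zeta$. Hence $T_p[\phi]$ is conditionally distributed as $T\int\phi$. Here $T$ is independent of $R$; it is unit Fréchet if $p=\infty$, and $T^p$ is positive $1/p$-stable otherwise.

The distribution of $T$ is continuous, $\Pr(T>t)\sim1/t$, and

$$
\mathrm E\,T^\beta=\frac{\Gamma(1-1/p)^\beta\,\Gamma(1-\beta)}{\Gamma(1-\beta/p)},\qquad0<\beta<1;
$$

see Samorodnitsky and Taqqu (1994, Chapter 1). With $\psi(t)=\Pr(tT>1)$, we obtain

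$$
\Pr(T_p[\phi]>z\mid R)=\psi\Big(z^{-1}\!\int\phi\Big),\qquad\psi(t)\asymp\min(1,t),\qquad\psi(t)\sim t\ \ (t\downarrow0).\tag{3}
$$

The same holds for $T_\infty[\phi]$ with $1-e^{-t}$ in place of $\psi(t)$. Bounding a maximum below by each term, and its $p$th power above by the sum of $p$th powers, gives

$$
T_\infty[\phi_K]\le M(K)\le T_p[\phi_K].\tag{4}
$$

We will compare $M(K)$ with

$$
S(K)=T_p[Y\mathbf 1_K],
$$

which is conditionally independent over disjoint sets, given $R$.

A nonnegative function of $R$ is called *moderate* if it has finite moments of all orders. The letters $c,C$ denote positive nonrandom constants that do not depend on $z$ or on the small parameters $\epsilon,\eta,\tau$ used below.

### 2.2 Tail properties

We first show that a large value of $\Theta(K)$ is essentially a large value of $\Lambda(K)$.

**Lemma 1.** Let $K$ be a region.

(i) For every $\epsilon>0$, there is a moderate $Q$ such that $\int|\phi_K-Y\mathbf 1_K|\le\epsilon\Lambda(K)+Q$.

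(ii) There is a moderate $Q$ such that $Y^*(K)/Q\le\Theta(K)\le QY^*(K)$.

**Proof:** Let $\mathcal S$ be the closed $(r+1)$-neighborhood of $K$, and let $L$ be the Hölder seminorm of $\log R$ on $\mathcal S$. For small $\epsilon$, put $\delta=\{\epsilon/(1+L)\}^{1/a}\le\epsilon$. Then $1/\delta$ is moderate, and

$$
e^{-\epsilon}\le R(s)/R(x)\le e^{\epsilon}\qquad\text{for }s,x\in\mathcal S,\ \|s-x\|\le\delta.\tag{5}
$$

Write $B(x,t)$ for an open ball, let $K^\delta$ be the open $\delta$-neighborhood of $K$, and set

$$
K_\circ=\{x:B(x,\delta)\subset K,\ R(x)\le\delta/2\},\qquad\mathcal B_x=B\big(x,e^{-\epsilon}R(x)\big).
$$

If $x\in K_\circ$, then $\mathcal B_x\subset K$, and (5) gives $f_x\ge e^{-d\epsilon}/|A(x)|$ on $\mathcal B_x$. Therefore

$$
\phi_K(x)\ge\|f_x\|_{L^p(\mathcal B_x)}\ge e^{-2d\epsilon}Y(x),\qquad x\in K_\circ.\tag{6}
$$

For an upper bound, consider the sites $s\in K$ with $f_x(s)>0$. If $R(s)>\delta$, then $f_x(s)\le C\delta^{-d}$. Otherwise $x\in K^\delta$, and (5) gives $s\in B(x,e^\epsilon R(x))$ and $f_x(s)\le e^{d\epsilon}/|A(x)|$. Thus

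$$
\phi_K\le e^{2d\epsilon}\,Y\mathbf 1_{K^\delta}+C\delta^{-d}\mathbf 1_{\mathcal S}.\tag{7}
$$

Next, let $K'$ be one of the convex pieces of $K$, containing a ball $B(o,b)$. Let $K'_\pm$ be its dilations about $o$ with ratios $1\pm\delta/b$. By convexity, every point at distance less than $\delta$ from $\partial K'$ lies in $K'_+\setminus K'_-$. The dilations move points by at most $C\delta$, and so change $\log Y$ by at most $C\epsilon$. A change of variables gives $\Lambda(K'_+\setminus K'_-)\le C\epsilon\Lambda(K')$. Summing over the pieces, and using $Y\le C\delta^{-d}$ wherever $R>\delta/2$, we get

$$
\Lambda(K^\delta\setminus K_\circ)\le C\epsilon\Lambda(K)+C\delta^{-d}.\tag{8}
$$

Together, (6)–(8) give (i) with $C\epsilon$ in place of $\epsilon$, which suffices.

For (ii), we have $\Lambda(K)\ge c_0|K|$. Hölder's inequality and $\int f_x(s)\,\mathrm dx=1$ give $\Theta(K)\ge|K|^{1/p}$. Part (i) with $\epsilon=1/2$ now shows that both $\Theta(K)/\Lambda(K)$ and its reciprocal are moderate. Finally, $|K\cap B(s,\delta)|\ge c\delta^d$ for $s\in K$, so (5) yields $c\delta^dY^*(K)\le\Lambda(K)\le|K|Y^*(K)$. $\Box$

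The next proposition identifies the two possible regimes. It requires no regular variation assumption on the radii.

**Proposition 1.** Assume (R), and let $K,K_1,\dots,K_m$ be regions.

(i) If $\mathrm E\,R(0)^{-d(1-1/p)}<\infty$, then $\mathrm E\,\Theta(K)<\infty$ and $\Pr\{M(K)>z\}\sim\mathrm E\,\Theta(K)/z$. The vector $(M(K_1),\dots,M(K_m))$ has

$$
\ell(w)=\mathrm E\int\max_i\frac{w_i\,\phi_{K_i}(x)}{\mathrm E\,\Theta(K_i)}\,\mathrm dx.
$$

(ii) If $\mathrm E\,R(0)^{-d(1-1/p)}=\infty$, then $z\Pr\{M(K)>z\}\to\infty$, and

$$
\Pr\big[\{M(K)>z\}\,\triangle\,\{S(K)>z\}\big]=o\big(\Pr\{S(K)>z\}\big).\tag{9}
$$

**Proof:** The moment in the statement is a constant multiple of $\mathrm E\,Y(0)$.

(i) Let $c_i>0$ and $\phi=\max_ic_i\phi_{K_i}$. Lemma 1(i) gives $\mathrm E\int\phi<\infty$. By (4), $\max_ic_iM(K_i)$ lies between $T_\infty[\phi]$ and $T_p[\phi]$. By (3) and dominated convergence,

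$$
z\Pr\{\max_ic_iM(K_i)>z\}\to\mathrm E\int\phi,
$$

which proves both claims.

(ii) We drop the argument $K$, and put $y=z+\Lambda$ and $m(z)=\mathrm E(\Lambda/y)$. By (3), $m(z)\asymp\Pr(S>z)$, and $z\,m(z)\to\infty$ by monotone convergence. We first prove that

$$
\Pr(|M-S|>\eta y)=o\{m(z)\}\qquad\text{for each }\eta>0.\tag{10}
$$

By (4) and the triangle inequality, $M-S\le T_p[\,|\phi_K-Y\mathbf 1_K|\,]$. So (3) and Lemma 1(i) give

$$
\Pr(M-S>\eta y\mid R)\le C(\epsilon\Lambda+Q)/(\eta y).
$$

For the opposite inequality, we show that the points that matter act on disjoint balls. In the notation of the proof of Lemma 1, let

$$
\zeta_j=\xi_jY(x_j),\qquad\mathcal J=\{j:x_j\in K_\circ,\ \zeta_j>y^{2/3}\}.
$$

Given $R$, the locations indexed by $\mathcal J$ form a Poisson process on $K_\circ$ with intensity $y^{-2/3}\Lambda(\mathrm dx)$. Suppose that $x,x'\in K_\circ$ and that $\mathcal B_x$ meets $\mathcal B_{x'}$. Then $\|x-x'\|<\delta$, and (5) gives $\|x-x'\|<2R(x)$ and $Y(x')\le CY(x)$. For fixed $x$, the set of such $x'$ therefore has $\Lambda$-measure at most

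$$
CY(x)|A(x)|=C|A(x)|^{1/p}\le C.
$$

The conditional expected number of intersecting pairs among $\{\mathcal B_{x_j}:j\in\mathcal J\}$ is thus at most $C\Lambda y^{-4/3}\le Cz^{-1/3}\Lambda/y$.

If there is no such pair, (6) gives $M\ge e^{-2d\epsilon}\|(\zeta_j)_{j\in\mathcal J}\|_p$. In that case

$$
S-M\le2d\epsilon\,S+S(K\setminus K_\circ)+S',
$$

where $S'$ is the $\ell^p$ norm of those $\zeta_j\le y^{2/3}$ with $x_j\in K$. By (3) and (8), each of the first two terms exceeds $\eta y/3$ with conditional probability at most $C(\epsilon\Lambda+\delta^{-d})/(\eta y)$.

If $p=\infty$, then $S'\le y^{2/3}<\eta y/3$ for large $z$. If $p<\infty$, then $\mathrm E(S'^p\mid R)=\Lambda y^{2(p-1)/3}/(p-1)$, and Markov's inequality gives

$$
\Pr(S'>\eta y/3\mid R)\le C\eta^{-p}z^{-(p-1)/3}\Lambda/y.
$$

We now take expectations. Since $Q$ and $\delta^{-d}$ are integrable and $1/z=o\{m(z)\}$, the upper limit of $\Pr(|M-S|>\eta y)/m(z)$ is at most $C\epsilon/\eta$. Letting $\epsilon\downarrow0$ proves (10).

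Finally, put

$$
\omega(\eta)=\sup_{t>0}\,(1+t)\Pr\{|T-t|\le\eta(1+t)\}.
$$

This tends to zero with $\eta$, because $T$ has a continuous distribution and $t\Pr(T>t)\to1$. Taking $t=z/\Lambda$ shows that $\Pr(|S-z|\le\eta y)\le\omega(\eta)\,m(z)$. The symmetric difference in (9) is contained in $\{|M-S|>\eta y\}\cup\{|S-z|\le\eta y\}$. This proves (9), and hence also $z\Pr(M>z)\to\infty$. $\Box$

In the second regime, regions can be tail-dependent even though every pair of sites, one from each region, is independent.

**Corollary 1.** Let $R(s)\equiv R_0$, with $\Pr(R_0\le t)=(t/r)^\gamma$ on $(0,r]$ and $0<\gamma<d$. The maxima of $Z$ over any two disjoint regions have $\lambda_U=2-2^{\gamma/d}>0$, at every distance.

**Proof:** Here $Y$ is a single Pareto variable with index $\beta=\gamma/d<1$. For $c_1,c_2\ge0$, the variable $\max_ic_iS(K_i)$ is distributed as $(c_1|K_1|+c_2|K_2|)\,YT$. We use Breiman's (1965) lemma: if $X\ge0$ has a regularly varying tail of index $\beta$, and $T\ge0$ is independent of $X$ with a finite moment of some higher order, then $\Pr(XT>z)\sim\mathrm E\,T^\beta\Pr(X>z)$. Together with (9), it gives $\ell(w)=(w_1^{1/\beta}+w_2^{1/\beta})^\beta$. $\Box$

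### 2.3 Trans-Gaussian radii

We now make the following assumption, in which $\bar\Phi$ is the standard normal survival function.

**(G)** $R(s)=r\,\bar\Phi\{G(s)\}^{1/\gamma}$ for some $\gamma>0$, where $G$ is a continuous, stationary and isotropic standard Gaussian field. Its correlation function $\rho$ is strictly positive definite, nonnegative and nonincreasing, and $1-\rho(h)\sim(h/\theta)^\alpha$ as $h\downarrow0$, for some $\theta>0$ and $\alpha\in(0,2]$.

The planar uniform model has $d=2$ and $\gamma=\alpha=1$. Condition (G) implies (R), because $|(\log\bar\Phi)'(x)|\le1+|x|$, and Kolmogorov's criterion gives all moments of the local supremum and Hölder seminorm of $G$, for any $a<\alpha/2$.

The field $X=1/\bar\Phi(G)$ has standard Pareto margins, and

$$
Y=c_0X^{1/\beta},\qquad\beta=\frac{\gamma}{d(1-1/p)}.
$$

Proposition 1(i) therefore applies when $\beta>1$, and Proposition 1(ii) when $\beta\le1$.

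Let $B_\alpha$ be a fractional Brownian field on $\mathbb R^d$, with $B_\alpha(0)=0$ and $\operatorname{Var}\{B_\alpha(t)-B_\alpha(t')\}=\|t-t'\|^\alpha$. For $\beta<1$, define

$$
V(t)=\exp\{\sqrt2B_\alpha(t)-\|t\|^\alpha\},\qquad H_{\alpha,\beta}=\mathrm E\bigg[\Big\{\int_{\mathbb R^d}V(t)^{1/\beta}\,\mathrm dt\Big\}^{\beta-1}\bigg].
$$

This resembles the Dieker and Yakir (2014) representation of the Pickands constant. For $\alpha=2$, a Gaussian integration gives $H_{2,\beta}=\pi^{-d(1-\beta)/2}\beta^{d\beta/2}$. Set

$$
b(z)=\begin{cases}
c_0\,z^{-1}\log z,&\beta=1,\\[4pt]
\mathrm E\,T^\beta\,H_{\alpha,\beta}\,c_0^\beta\,\big\{(2\beta\log z)^{1/\alpha}/\theta\big\}^{d(1-\beta)}z^{-\beta},&\beta<1.
\end{cases}
$$

For distinct sites $s=(s_1,\dots,s_m)$, let $\Sigma_s$ be the correlation matrix of $G$ at these sites. For disjoint regions, put

$$
I(K_1,\dots,K_m)=\min_{s_i\in K_i}\ \min_{t\in\mathbb R^m}\Big[\beta\,t^\top\Sigma_s^{-1}t+\sum_{i=1}^m\{1-(t_i)_+^2\}_+\Big].\tag{11}
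$$

Finally, write $\kappa_G(h)=2/\{1+\rho(h)\}$. The next two lemmas are proved in the Appendix.

**Lemma 2.** Assume (G) and $\beta\le1$. If $D$ is a bounded Borel set with $|D|>0$ and $|\partial D|=0$, then $\Pr\{S(D)>z\}\sim|D|\,b(z)$. For $\beta<1$, we have $0<H_{\alpha,\beta}<\infty$.

**Lemma 3.** Assume (G). For disjoint regions $K_1,\dots,K_m$,

$$
\mathrm E\prod_{i=1}^m\min\{1,Y^*(K_i)/z\}=z^{-I+o(1)},
$$

and the same holds with $\Theta(K_i)$ in place of $Y^*(K_i)$. For two regions at distance $h>0$, we have $I=\min\{2,\beta\kappa_G(h)\}$.

We can now give the marginal tails and the extreme-value limit in the second regime.

**Proposition 2.** Assume (G) and $\beta\le1$. For every region $K$,

$$
\Pr\{M(K)>z\}\sim|K|\,b(z).
$$

For arbitrary regions $K_1,\dots,K_m$, the vector $(M(K_1),\dots,M(K_m))$ has

$$
\ell(w)=\int\max_i\frac{w_i\mathbf 1_{K_i}(x)}{|K_i|}\,\mathrm dx.\tag{12}
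$$

In particular, $\lambda_U=|K_1\cap K_2|/\max(|K_1|,|K_2|)$ for two regions.

**Proof:** The first claim follows from (9) and Lemma 2.

For the second, let $D,D'$ be disjoint sets as in Lemma 2. Choose finite unions of closed cubes $F\subset D$ and $F'\subset D'$ with $|D\setminus F|<\epsilon$ and $|D'\setminus F'|<\epsilon$. Since $S$ is subadditive and conditionally independent over disjoint sets, (3) and Lemma 2 give, for large $z$,

$$
\Pr\{S(D)>z,\ S(D')>z\}\le C\,\mathrm E\big[\min\{1,Y^*(F)/z\}\min\{1,Y^*(F')/z\}\big]+C\epsilon\,b(z).
$$

The distance $h$ between $F$ and $F'$ is positive, so $\min\{2,\beta\kappa_G(h)\}>\beta$. By Lemma 3, the expectation is $o\{b(z)\}$. As $\epsilon$ is arbitrary,

$$
\Pr\{S(D)>z,\ S(D')>z\}=o\{b(z)\}.\tag{13}
$$

Let $D_1,\dots,D_n$ be the cells of positive volume in the partition of $\bigcup_iK_i$ generated by the $K_i$. Their boundaries are null sets. The event $\{S(K_i)>z\}$ contains $\bigcup_{D_l\subset K_i}\{S(D_l)>z\}$. By Lemma 2 and (13), both events have probability asymptotic to $|K_i|b(z)$. By (9), we may therefore replace $\{M(K_i)>z\}$ with this union, at a cost $o\{b(z)\}$.

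The quantiles $z_i=z_i(w_iu)$ satisfy $b(z_i)\sim w_iu/|K_i|$, and they have the same order because $b$ is regularly varying. Using (13) again,

$$
\Pr\{M(K_i)>z_i\text{ for some }i\}=\sum_l|D_l|\max_{i:\,D_l\subset K_i}\frac{w_iu}{|K_i|}+o(u),
$$

which is (12). $\Box$

The limit (12) is a Marshall–Olkin copula, in which the regions play the role of the kernels. It involves neither $r$ nor $\rho$. For disjoint regions it is the independence copula, so we turn to the tail order.

**Proposition 3.** Assume (G), with any $\beta>0$.

(i) For two regions at distance $h>0$,

$$
\kappa_U=\frac{\min\{\kappa_Z(h),\ \beta\kappa_G(h)\}}{\min(1,\beta)},\qquad
\kappa_Z(h)=\begin{cases}1,&h<2r,\\2,&h\ge2r.\end{cases}\tag{14}
$$

If $\beta>1$ and $h<2r$, then $\lambda_U>0$.

(ii) For $m$ regions at pairwise distances at least $2r$, we have $\kappa_U=I/\min(1,\beta)$. If $\beta\ge1$, then $\kappa_U=m$ if and only if the largest eigenvalue of $\Sigma_s$ is at most $\beta$ for every $s\in K_1\times\dots\times K_m$.

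**Proof:** Write $P(z)=\Pr\{M(K_i)>z\text{ for all }i\}$. By Propositions 1 and 2, the quantiles are $z_i(u)=u^{-1/\min(1,\beta)+o(1)}$. By monotonicity, a relation $P(z)=z^{-J+o(1)}$ therefore implies $\kappa_U=J/\min(1,\beta)$.

Suppose first that all distances are at least $2r$. Given $R$, the variables $M(K_i)$ depend on disjoint parts of the Poisson process. By (3), (4) and Lemma 3,

$$
P(z)\asymp\mathrm E\prod_i\min\{1,\Theta(K_i)/z\}=z^{-I+o(1)}.
$$

This proves the formula in (ii), and (14) for $h\ge2r$.

If all the eigenvalues in (ii) are at most $\beta$, then $\beta t^\top\Sigma_s^{-1}t\ge\|t\|^2$. The expression in (11) is then at least $m$, with equality at $t=0$. Otherwise, some $\Sigma_s$ has largest eigenvalue $\mu>\beta$, with a nonnegative eigenvector by the Perron–Frobenius theorem. A small multiple $t$ of this vector gives the value $m-(1-\beta/\mu)\|t\|^2<m$. This completes (ii).

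Now let $m=2$ and $0<h<2r$, and write $\phi_i=\phi_{K_i}$. The sets $U_i=\{x:\operatorname{dist}(x,K_i)<h/2\}$ are disjoint. If $x\notin U_i$ and $s\in K_i$, then $f_x(s)>0$ forces $R(s)>h/2$. Hence $\int_{U_i^c}\phi_i\le C$. We have

$$
M(K_i)\le T_p[\phi_i\mathbf 1_{U_i}]+T_p[\phi_i\mathbf 1_{U_i^c}],
$$

and the first terms for $i=1,2$ are conditionally independent. By (3) and Lemma 3,

$$
P(z)\le C/z+z^{-I+o(1)}.
$$

For the matching lower bound, put $N_i=T_\infty[\phi_i]\le M(K_i)$. Then

$$
\Pr(N_1\le z,N_2\le z\mid R)=\exp\Big\{-z^{-1}\!\int\max(\phi_1,\phi_2)\Big\}\ge\prod_i\Pr(N_i\le z\mid R).
$$

The same inequality follows for the complementary events, and Lemma 3 gives $P(z)\ge z^{-I+o(1)}$.

Next, take $s_i\in K_i$ with $\|s_1-s_2\|=h$. With positive probability, both $R(s_1)$ and $R(s_2)$ exceed $h/2$. On that event, continuity of $R$ shows that $\phi_1$ and $\phi_2$ are both positive near the midpoint of $s_1$ and $s_2$. Since $\min(N_1,N_2)\ge T_\infty[\min(\phi_1,\phi_2)]$, we obtain $P(z)\ge c/z$. Thus $J=\min(1,I)$, which is (14). If $\beta>1$, the same positivity and Proposition 1(i) give $\lambda_U>0$. $\Box$

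In (14), $\kappa_Z(h)$ is the tail order of two sites of $Z$ at distance $h$. The formula coincides with the tail orders that Krupskii and Huser (2023, Section 2.4) derive for the max-mixture of $Z$ with an independent trans-Gaussian process of tail index $\beta$. Here that role is played by $Y$, a power of the radius field itself.

**Corollary 2.** In the planar uniform model, $\beta=p/\{2(p-1)\}$, with $\beta=1/2$ for $p=\infty$. The tails of one region, and of two regions at distance $h>0$, are as follows.

| Support | Order of the marginal tail | $0<h<2r$ | $h\ge2r$ |
|---|---|---|---|
| Single sites | $z^{-1}$ | $\lambda_U>0$ | independence |
| $1<p<2$ | $z^{-1}$ | $\lambda_U>0$ | $\kappa_U=\min(2,\beta\kappa_G)$ |
| $p=2$ | $z^{-1}\log z$ | $\lambda_U=0,\ \kappa_U=1$ | $\kappa_U=\kappa_G$ |
| $2<p<\infty$ | $z^{-\beta}(\log z)^{2(1-\beta)}$ | $\lambda_U=0,\ \kappa_U=\min(2-2/p,\kappa_G)$ | $\kappa_U=\kappa_G$ |
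| $p=\infty$ | $z^{-1/2}\log z$ | $\lambda_U=0,\ \kappa_U=\kappa_G$ | $\kappa_U=\kappa_G$ |

Moreover, (2) holds with $H=H_{1,1/2}$.

This follows by substitution in Propositions 1–3. For $p=\infty$, note that $\mathrm E\,T^{1/2}c_0^{1/2}=1/r$.

The last row of the table does not involve $r$. Thus the parameter that sets the range of sitewise tail dependence has no effect on the tail order of regional maxima. That order is set by $\theta$, which is the least accurately estimated parameter in the third simulation study of Krupskii and Huser (2023).

### 2.4 Max-mixtures and finite grids

The results for regional maxima persist under max-mixing. Let $\tilde Z=\max\{qZ,(1-q)Z'\}$, where $0<q\le1$ and $Z$ follows the planar uniform model. Suppose that $\Pr(\sup_KZ'>z)=O(1/z)$ for every region $K$. This holds for the continuous Gaussian components used by Krupskii and Huser. It also holds for their Student-$t$ components with Fréchet margins of index at least one, since the supremum of such a Student-$t$ field has a tail of the same order as its margins, by Breiman's lemma.

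The events $\{\sup_K\tilde Z>z\}$ and $\{q\sup_KZ>z\}$ then differ by a probability $O(1/z)$. Since $\beta\kappa_G\le1$, the limit (12) and the last row of the table also hold for $\tilde Z$. So does (2), with $z/q$ in place of $z$ on the right.

The maximum over a fixed finite set of sites always has tail index one. On a grid, the effect of small radii appears instead in the extremal coefficient

$$
\vartheta_\tau=\lim_{z\to\infty}z\Pr\Big\{\max_{s\in K_\tau}Z(s)>z\Big\},\qquad K_\tau=K\cap\tau\mathbb Z^d.
$$

**Proposition 4.** Assume (R) and $\Pr\{R(0)\le t\}=(t/r)^\gamma$ on $(0,r]$, with $0<\gamma<d$. For every region $K$, as $\tau\downarrow0$,

$$
\vartheta_\tau\sim\frac{\gamma\,|K|\,\tau^{\gamma-d}}{(d-\gamma)\,v\,r^\gamma}\int_{[-1/2,1/2]^d}\|x\|^{\gamma-d}\,\mathrm dx.
$$

**Proof:** By (3) and dominated convergence, $\vartheta_\tau=\mathrm E\int_{\mathcal S}\max_{s\in K_\tau}f_x(s)\,\mathrm dx$, with $\mathcal S$ as in Lemma 1. Let $d_\tau(x)=\operatorname{dist}(x,K_\tau)$. For $x\in\mathcal S$, (5) gives

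$$
\frac{\mathbf 1\{R(x)>e^{\epsilon}d_\tau(x)\}}{e^{d\epsilon}|A(x)|}-C\delta^{-d}\le\max_{s\in K_\tau}f_x(s)\le\frac{\mathbf 1\{R(x)>e^{-\epsilon}d_\tau(x)\}}{e^{-d\epsilon}|A(x)|}+C\delta^{-d}.
$$

The upper bound follows as in (7). The lower bound is trivial if $R(x)>\delta$, and otherwise follows by taking the grid point nearest to $x$. Also,

$$
\mathrm E\,\frac{\mathbf 1\{R(x)>t\}}{|A(x)|}=\frac{\gamma\,(t^{\gamma-d}-r^{\gamma-d})_+}{(d-\gamma)\,v\,r^\gamma}.
$$

The number of lattice cells centered in $K$ is asymptotic to $|K|\tau^{-d}$, and on each of them $d_\tau$ is the distance to the center. The restriction of $(d_\tau/\tau)^{\gamma-d}$ to the complement of these cells is bounded and tends to zero almost everywhere. Hence

$$
\int_{\mathcal S}(d_\tau/\tau)^{\gamma-d}\to|K|\int_{[-1/2,1/2]^d}\|x\|^{\gamma-d}\,\mathrm dx.
$$

The terms $C\delta^{-d}$ contribute $O(1)$. Letting $\tau\downarrow0$ and then $\epsilon\downarrow0$ completes the proof. $\Box$

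In the planar uniform model, a grid of $N$ sites in $K$ therefore has

$$
\vartheta_\tau\sim\frac{4\log(1+\sqrt2)}{\pi r}\sqrt{|K|N}.
$$

The effective number of independent sites in a fixed region grows without bound as the grid is refined.

## Conclusion

For random-radius max-convolutions, the tail-dependence class at pairs of sites need not describe the extremes of regions. Under (R), a single negative moment of the radius decides whether regional norms have tails of the sitewise order or are governed by the small radii. Under (G), regional maxima have tails of the sitewise order exactly when $\gamma>d$, and the uniform margins used in the plane do not meet this condition. A positive lower bound on the radius restores the first regime of Proposition 1 for every $p$. The choice of this bound therefore affects regional extrapolation as well as the roughness of the field.

Our results have three limitations. The tail orders are logarithmic limits, and we have not identified the corresponding slowly varying factors. For three or more regions, we have found the tail order only when the regions are at least $2r$ apart. Finally, the results for finite $p$ refer to the unit Fréchet scale, whereas the dependence results for regional maxima are unchanged by continuous increasing marginal transformations.

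## Appendix

### Proof of Lemma 2

Put $k=1/\beta$, so that $\Lambda(D)=c_0\int_DX^k$. We use the bound $\Pr(\sup_DG>u)\le Cu^{2d/\alpha}\bar\Phi(u)$ for $u\ge1$ (Piterbarg, 1996, Theorem 8.1), in the form

$$
\Pr\Big(\sup_DX>x\Big)\le C(\log x)^{d/\alpha}/x,\qquad x\ge2.\tag{15}
$$

**The case $\beta<1$.** We combine the classical local limit of Pickands (1969) with size-biasing, as in Berman (1982) and Dieker and Yakir (2014). Liu (2012) uses a related change of measure for $\int e^G$ with smooth $G$, and Dębicki et al. (2017) treat other functionals by local conditioning.

Parametrize $z$ by a Gaussian level $u\to\infty$, through

$$
n=1/\bar\Phi(u),\qquad\Delta=\theta u^{-2/\alpha},\qquad z=c_0n^k\Delta^d.
$$

Fix $N\ge1$, and let

$$
\chi(x)=\min(x,N)^k,\qquad J=\Delta^{-d}\int_D\chi\{X(s)/n\}\,\mathrm ds.
$$

We have $J\le\Lambda(D)/z$, with equality unless $\sup_DX>Nn$. By (15), for large $u$,

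$$
0\le n\Delta^d\big[\Pr\{\Lambda(D)>z\}-\Pr(J>1)\big]\le C/N.\tag{16}
$$

Write $\mathbf 1\{J>1\}=J\cdot\mathbf 1\{J>1\}/J$ and expand the first factor. Since $X(s)$ is standard Pareto,

$$
n\Delta^d\Pr(J>1)=\int_D\int_{1/n}^\infty\frac{\chi(y)}{y^2}\,\mathrm E\Big[\frac{\mathbf 1\{J>1\}}J\,\Big|\,X(s)=ny\Big]\,\mathrm dy\,\mathrm ds.\tag{17}
$$

The conditional expectation is at most one, and $\chi(y)/y^2$ is integrable on $(0,\infty)$ because $k>1$. It therefore suffices to find the limit for almost every $(s,y)$.

Fix $y>0$ and an interior point $s$ of $D$. The conditioning is $G(s)=u_y$, where $u(u_y-u)\to\log y$. Put

$$
\rho_t=\rho(\Delta\|t\|),\qquad G_u(t)=u\{G(s+\Delta t)-u\}.
$$

Conditionally, $G_u$ is Gaussian with mean $u(\rho_tu_y-u)$ and covariance $u^2(\rho_{t-t'}-\rho_t\rho_{t'})$. We have $u^2(1-\rho_t)\to\|t\|^\alpha$ locally uniformly, and the increments of $G_u$ have variance at most $C\|t-t'\|^\alpha$. Hence $G_u$ converges weakly to $\log(yV)$, uniformly on compact sets. Since $\bar\Phi(u)/\bar\Phi(u+w/u)\to e^w$ locally uniformly, $X(s+\Delta\,\cdot)/n$ converges weakly to $yV$.

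To control large $t$, note that $-\log\bar\Phi$ is convex and $\bar\Phi(u)\le e^{-u^2/2}/2$. It follows that $\bar\Phi(u)/\bar\Phi(x)\le e^{u(x-u)/2}$ for $0\le x\le u$. Treating $x<0$ and $x>u$ directly, we obtain

$$
\chi\{X(s+\Delta t)/n\}\le N^ke^{G_u(t)/2}+2/n.
$$

For $s+\Delta t\in D$, the conditional mean of $e^{G_u(t)/2}$ is

$$
\exp\{u(\rho_tu_y-u)/2+u^2(1-\rho_t^2)/8\}\le C_y\,e^{-u^2(1-\rho_t)/4}\le C_y\,e^{-c\|t\|^\alpha},
$$

where we used $1-\rho(h)\ge ch^\alpha$ on bounded intervals. Also $n\Delta^d\to\infty$. The expected contribution to $J$ from $\|t\|>t_0$ thus vanishes as $u\to\infty$ and then $t_0\to\infty$. Consequently, $J$ converges in conditional distribution to

$$
J_y=\int\chi\{yV(t)\}\,\mathrm dt.
$$

Since $B_\alpha(t)=o(\|t\|^\alpha)$ almost surely as $\|t\|\to\infty$, the integral $\Xi=\int V^k$ is finite, and $J_y$ is strictly increasing in $y$. Hence $\Pr(J_y=1)=0$ for almost every $y$, and (17) tends to $|D|h_N$, where

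$$
h_N=\mathrm E\int_0^\infty\frac{\chi(y)}{y^2}\,\frac{\mathbf 1\{J_y>1\}}{J_y}\,\mathrm dy.
$$

Now let $N\to\infty$. The integrand tends to $y^{-2}\mathbf 1\{y>\Xi^{-\beta}\}/\Xi$. For $y\le1$, it is at most $y^{k-2}$. For $y>1$, it is at most $y^{-2}/\int\min(V,1)^k$, because $\min(yV,N)\ge\min(y,N)\min(V,1)$.

The last bound is integrable. Indeed, $V\ge e^{-2}$ on the ball of radius $(1+L')^{-1/a}$ about the origin, where $L'$ is the $a$-Hölder seminorm of $\sqrt2B_\alpha$ on the unit ball and $a<\alpha/2$, and $L'$ has finite moments of all orders. By dominated convergence,

$$
h_N\to\mathrm E\,\Xi^{\beta-1}=H_{\alpha,\beta}\in(0,\infty).
$$

Together with (16), this gives

$$
\Pr\{\Lambda(D)>z\}\sim\frac{|D|H_{\alpha,\beta}}{n\Delta^d}=|D|H_{\alpha,\beta}\,(c_0/z)^\beta\Delta^{-d(1-\beta)}.
$$

Finally, $u^2\sim2\beta\log z$. The variable $S(D)$ is distributed as $\Lambda(D)T$, and $T$ has finite moments of every positive order below one. Breiman's lemma completes this case.

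**The case $\beta=1$.** Write $\Lambda=\Lambda(D)$ and $\mu(z)=\mathrm E\min(\Lambda,z)$. By Jensen's inequality,

$$
\mu(z)\ge\mathrm E\min\{c_0|D|X(0),z\}\sim c_0|D|\log z.
$$

By (15), for every $\epsilon>0$,

$$
\mu(z)\le c_0|D|\,\mathrm E\big[X(0)\mathbf 1\{X(0)\le z^{1+\epsilon}\}\big]+z\Pr\Big(\sup_DX>z^{1+\epsilon}\Big)=(1+\epsilon)c_0|D|\log z+o(1).
$$

Hence $\mu(z)\sim c_0|D|\log z$, and

$$
\Pr(\Lambda>z)\le2\{\mu(z)-\mu(z/2)\}/z=o(z^{-1}\log z).
$$

By (3), for every $\epsilon>0$ there is $t_0>0$ such that

$$
|\psi(t)-\min(t,1)|\le\epsilon\min(t,1)+\mathbf 1\{t>t_0\}\qquad\text{for all }t>0.
$$

Therefore $\Pr\{S(D)>z\}=\mathrm E\,\psi(\Lambda/z)\sim\mu(z)/z$. $\Box$

### Proof of Lemma 3

We have $x_+^2/2\le-\log\bar\Phi(x)\le x_+^2/2+\log(2+x_+)+C$. Put $g_z=G/\sqrt{2\beta\log z}$. Then, uniformly over sample paths,

$$
\prod_i\min\{1,Y^*(K_i)/z\}=z^{-F(g_z)+o(1)},\qquad F(g)=\sum_i\Big\{1-\big(\max_{K_i}g\big)_+^2\Big\}_+.
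$$

The functional $F$ is bounded and continuous on $C(\bigcup_iK_i)$. On this space, $g_z$ satisfies a large deviation principle with speed $\log z$ and good rate function $\beta\|g\|_{\mathbb H}^2$, where $\mathbb H$ is the reproducing kernel Hilbert space of $G$ (Deuschel and Stroock, 1989, Section 3.4). By Varadhan's lemma (Dembo and Zeitouni, 1998, Theorem 4.3.1), the expectation of the product is $z^{-I'+o(1)}$, where

$$
I'=\inf_g\big\{\beta\|g\|_{\mathbb H}^2+F(g)\big\}.
$$

Now $F(g)=\min_{s_i\in K_i}\sum_i\{1-g(s_i)_+^2\}_+$, and the least value of $\|g\|_{\mathbb H}^2$ subject to $g(s_i)=t_i$ for all $i$ is $t^\top\Sigma_s^{-1}t$. Hence $I'=I$.

By Lemma 1(ii), for any $\epsilon>0$, each ratio $\Theta(K_i)/Y^*(K_i)$ lies in $[z^{-\epsilon},z^\epsilon]$ outside an event whose probability decays faster than every power of $z$. Replacing $Y^*(K_i)$ by $\Theta(K_i)$ therefore leaves the exponent unchanged.

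For $m=2$, the largest eigenvalue of $\Sigma_s$ is at most $1+\rho(h)$. The expression in (11) is thus at least

$$
\sum_{i=1}^2\Big\{\frac{\beta t_i^2}{1+\rho(h)}+(1-t_i^2)_+\Big\}\ge2\min\Big\{1,\frac\beta{1+\rho(h)}\Big\}.
$$

At a closest pair of sites, equality is attained by $t=(0,0)$ or $t=(1,1)$. $\Box$
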